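# A Two-Thirds Law for the Power of Prediction: Budgeted Service Placement on One-Way Rings with Exponential Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract**—Edge operators use predictions to decide when to migrate a service under a long-term migration budget. We ask how many predicted slots a given latency requires, and how far the budget must be overdrawn on the way. We answer both questions for a one-way ring of $N$ nodes with independent mean-one exponential latencies and a budget of $b\le1$ hops per slot. With $W$ exactly predicted slots and mean budget backlog at most $q$, the least achievable latency is
$$(\sqrt{1+b}-\sqrt b)^2+\Theta\Big(\sqrt b\,\Big[\frac1{(1+bW)^{2/3}}+\frac1{1+q}+\frac1N\Big]\Big),$$
with absolute constants. A frame-based shortest-path algorithm attains this bound, and the lower bound covers every policy. On large rings of this kind, the $[O(1/V),O(V)]$ latency–backlog trade-off therefore needs a window of order $V^{3/2}/b$, and even full knowledge of the future cannot improve it. The law extends to every latency distribution with an exponential moment, up to an additive $O(b\log(1/b))$. We also prove the window exponent $2/3$ for a two-way line with Poisson overloads at one critical budget.

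## I. INTRODUCTION

Mobile edge computing (MEC) hosts a user's service at the edge of the network and moves it when another node becomes faster. Each move consumes bandwidth and energy, so operators cap the long-run migration cost. Ma, Zhou and Chen [1] enforce this cap with a virtual queue, whose backlog measures how far the budget is overdrawn. Their predictive service placement algorithm (**PSP**) plans one frame of predicted slots at a time by a shortest-path computation. A variant (**PSP-WU**) adds a momentum term built from the queue history.

For latencies that are i.i.d. over slots, [1] states an $O(1/V)$ latency gap at $O(V)$ backlog, where $V$ is a tuning parameter. These bounds have the same form with and without prediction. They leave the motivating questions open: *how much prediction does a given latency require, and can prediction or queue history reduce the order of the backlog?*

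As an example, consider $N$ nodes on a ring whose loads fluctuate independently. The usual analysis charges one worst-case migration to each frame. This gives an error proportional to $N/W$, which says nothing on a large ring. The real obstacle is that the best position for the service depends on the distant future. We show that the price of not knowing it follows the Kardar–Parisi–Zhang (KPZ) exponents of random shortest paths.

Our contributions are as follows. The first three concern the one-way ring with independent exponential latencies and exact predictions.

- We determine the excess latency up to absolute constants, jointly in the window, the backlog, the network size and the budget $b\in(0,1]$ (Theorem 1).
- We give an order-optimal algorithm, corridor PSP (**C-PSP**). Its backlog bound holds on every sample path (Theorem 2).
- We prove matching lower bounds for all policies (Theorem 3). The main idea is that a good placement must be hard to guess. If past latencies locate the service with mean error $\rho$, the excess latency is at least of order $\sqrt b/(1+\rho)$.
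- We treat general light-tailed latencies at small budgets, a user moving at constant speed, and a two-way line at a critical budget (Theorems 4–6).

Section II reviews related work and Section III formulates the problem. Section IV studies an offline benchmark. Section V presents **C-PSP**, and Section VI proves the lower bounds. Section VII gives the extensions and Section VIII concludes. All results are analytical.

## II. RELATED WORK

Earlier work falls into three groups: i) queue-based control, ii) optimization with a prediction window, and iii) shortest paths in random media.

Budgeted placement in [1], [2] builds on Lyapunov optimization [3]. In other queueing problems the $[O(1/V),O(V)]$ trade-off can be beaten. Berry and Gallager [4] found a square-root law for fading channels, and momentum shortens queues in network utility maximization [5]. We show that no improvement in order is possible on large rings.

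Frame-based placement with predicted costs is analyzed in [6], with an error that depends on the largest migration cost. Lin, Goel and Wierman [7] pin the end of each frame and obtain a competitive ratio $1+O(1/W)$ when costs grow away from their minimizer. We also pin frames, but independent latencies do not satisfy their growth condition. The loss decays exponentially in $W$ for strongly convex costs [8] and for stochastic batching [9]. Fixed frames can be far from optimal in general Markov decision processes [10], whereas here they are order-optimal.

The closest work is that of Ma and Karaman [11], who relate a robot's sensing range to last-passage percolation. For light-tailed rewards, they show that a range logarithmic in the mission length is nearly optimal. Finite-size corrections of orders $t^{-2/3}$ and $1/N$ were predicted for KPZ growth in [12], and the loss from confining a path to a fixed strip is studied in [13]. Our results differ in two respects: i) the window bound is sharp and holds against every online policy; ii) the backlog bound constrains only a time average and holds against clairvoyant policies. We know of no earlier result of either kind.

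Our offline model and its time constant are due to O'Connell [14], and its random matrix representation comes from [15], [16]. Section IV adapts known techniques, credited there, so that the estimates are uniform in $b$.

## III. PROBLEM FORMULATION

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We write $f\asymp f'$ if $cf'\le f\le Cf'$, and $\|\cdot\|_p$ for the $L^p$ norm.

### A. Service Placement Model

The nodes are $0,\dots,N-1$. The service occupies node $x(t)$ in slot $t$, with $x(0)=0$. A policy has *window* $W\in\{0,1,\dots,\infty\}$ if $x(t)$ is a function of private randomness and of the latencies of all nodes in slots $1,\dots,t+W$. It may know the distribution and use unlimited memory.

### B. QoS Model

The latency of node $i$ in slot $t$ is $H_i(t)$. These variables are independent and exponential with mean one, the sojourn-time law of an M/M/1 server. The user perceives $L(t)=H_{x(t)}(t)$.

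### C. Migration Cost Model

Links are one-way, so moving from $j$ to $i$ costs $P_{ji}=(i-j)\bmod N$ hops. Let $E(t)=P_{x(t-1),x(t)}$ and $X(t)=\sum_{s\le t}E(s)$, so that $x(t)=X(t)\bmod N$. The budget $b\in(0,1]$, called $E_{avg}$ in [1], requires
$$\limsup_{t\to\infty}\mathbb EX(t)/t\le b.\tag{1}$$
The virtual queue starts at $Q(0)=0$ and evolves as
$$Q(t)=\max\{Q(t-1)+E(t)-b,\,0\}.\tag{2}$$

### D. Problem Formulation

Let $L_{av}$ and $Q_{av}$ be the upper limits of the time averages of $\mathbb EL(t)$ and $\mathbb EQ(t)$. For $q\in[0,\infty]$, let $L^*(N,W,q)$ be the infimum of $L_{av}$ over policies with window $W$ that satisfy (1) and $Q_{av}\le q$. Put
$$\ell=(\sqrt{1+b}-\sqrt b)^2,\qquad V=\min\{(1+bW)^{2/3},\;1+q,\;N\}.$$

**Theorem 1.** *In the model above, for all $N$, $W$, $q$ and $b\in(0,1]$,*
$$L^*(N,W,q)-\ell\asymp\sqrt b/V.$$

The two bounds are proved in Sections V and VI. Subtracting the case $W=q=\infty$ gives a comparison with the clairvoyant optimum on the same ring.

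**Corollary 1.** *There is an absolute $C_0$ such that, whenever $N\ge C_0V$,*
$$L^*(N,W,q)-L^*(N,\infty,\infty)\asymp\sqrt b/V.$$

Thus, on a large ring, no tuning closes the gap at a fixed window. If the benchmark in [1, Theorems 1 and 2] is read as the optimum with full future information, those latency bounds cannot hold in general.

## IV. BENCHMARK: OFFLINE PLACEMENT ON AN UNBOUNDED CHAIN

### A. Problem Transformation

In this section the latencies $H_x(t)$ are independent for all $x\in\mathbb Z$. For $s\le t$ and $x\le y$, let
$$D(s,x;t,y)=\min\Big\{\sum_{\tau=s+1}^tH_{x_\tau}(\tau):\ x\le x_{s+1}\le\dots\le x_t\le y\Big\}.$$
Put $\theta=b+\sqrt{b+b^2}$. Then $\sqrt b\le\theta\le3\sqrt b$, $\theta^2=b(1+2\theta)$ and $\ell=1/(1+2\theta)$. For $z>0$, define $g(z)=1/(1+z)$ and $\lambda(z)=1/(z(1+z))$. Direct calculation gives
$$g(z)-b\lambda(z)=\ell-\psi(z),\qquad\psi(z)=\frac{\ell\,(z-\theta)^2}{z(1+z)}.\tag{3}$$
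Write $g=g(\theta)$ and $\lambda=\lambda(\theta)$. The number $\lambda$ serves as the price of a hop.

A block of $n$ slots has a spatial scale $r$ and a cost scale $\kappa$:
$$r=(bn)^{2/3},\qquad\kappa=\sqrt r/\theta,\qquad\kappa/n\asymp\sqrt b/r.\tag{4}$$
Let $m=\lfloor bn\rfloor$, and define the scaled cost
$$G(s,x;t,y)=\kappa^{-1}\big[D(s,x;t,y)+\lambda(y-x)-g(t-s)\big].$$
Lemmas 1–5 assume $r\ge r_*$, where $r_*$ is a large absolute constant. Since $b\le1$, for every $R\ge1$ some $n$ has $R\le r\le2R$.

### B. Cost of One Block

**Lemma 1.** *If $|y-bn|\le3r$, then $\|G(0,0;n,y)^+\|_4\le C$.*

*Proof.* Let $M=y+1$, so $M\asymp r^{3/2}$ and $M\le2n$. We use two published facts.

- $D(0,0;n,y)$ has the law of the smallest coordinate under the density proportional to $\prod_{i<j}(\xi_i-\xi_j)^2\prod_i\xi_i^{n-1}e^{-\xi_i}$ on $(0,\infty)^M$ [16, Section 1].
- This is the eigenvalue density of $\Xi\Xi^{\mathsf T}$, where $\Xi$ is lower bidiagonal with independent positive entries $\Xi_{ii}=a_i$ and $\Xi_{i+1,i}=d_i$. Here $a_i^2\sim\mathrm{Gamma}(n+M-i)$ and $d_i^2\sim\mathrm{Gamma}(M-i)$ [17].

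As in [18], we use a test vector. Let $k=\lceil\sqrt r\rceil$ and $v_i=\sqrt{2/(k+1)}\sin(\pi i/(k+1))$ for $1\le i\le k+1$. Then $\sum v_i^2=1$ and $\sum_{i\le k}v_iv_{i+1}=\cos(\pi/(k+1))$. The vector $((-1)^iv_i)$, padded with zeros, bounds the smallest eigenvalue by
$$S=\sum_{i\le k}(a_iv_i-d_iv_{i+1})^2.$$

If $\gamma\sim\mathrm{Gamma}(j)$ with $j\ge2$, then $\mathbb E\sqrt\gamma\ge(\mathbb E\gamma^{-1})^{-1/2}=\sqrt{j-1}$ and $\|\sqrt\gamma-\sqrt j\|_8\le C$. The summands of $S$ are independent, with centered $L^4$ norms at most $C\sqrt n/k$. Hence $\|S-\mathbb ES\|_4\le C\sqrt{n/k}\le C\kappa$. Also
$$\mathbb ES\le n+2M-2\sqrt{(n+M)M}\,\Big(1-\frac{k+1}M\Big)\cos\frac\pi{k+1}\le(\sqrt{n+M}-\sqrt M)^2+C\kappa.$$
Finally, let $\beta=\theta/(1+\theta)$, so that $\beta^2=b/(1+b)$. Then
$$(\sqrt{n+M}-\sqrt M)^2+\lambda M-gn=\frac{(\beta\sqrt{n+M}-\sqrt M)^2}\beta\le\frac{(bn-M)^2}{\beta M}\le C\kappa.\qquad\blacksquare$$

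### C. Stationary Potentials

The next lemma constructs a random cost-to-go function. It combines the Burke property of the model [14] with the exponential identity of Rains, as used by Emrah, Janjigian and Seppäläinen [19].

**Lemma 2.** *For each $|u|\le2$ there is a mean-zero random field $B(t,x)$, $0\le t\le n$, $x\in\mathbb Z$, with the following properties.*

*(a) For $s\le t$ and $x\le y$,*
$$B(s,x)-B(t,y)\le G(s,x;t,y)+u\,\frac{y-x-b(t-s)}r+Cu^2.$$

*(b) $B(t,\cdot)$ is independent of the latencies in slots $1,\dots,t$. Its increments are i.i.d. copies of $\zeta/\sqrt r$, where $\mathbb E\zeta^2\ge c$ and $\mathbb Ee^{c|\zeta|}\le C$.*

*(c) $\mathbb Ee^{-B(0,0)}\le C$.*

*Proof.* *Step 1: stationarity.* Let $I_z$ be exponential with rate $1+z$. Independently, let $J_z$ be zero with probability $z/(1+z)$ and otherwise exponential with rate $z$. Their means are $g(z)$ and $\lambda(z)$. Laplace transforms show that $I_z+J_z$ is exponential with rate $z$. By memorylessness, for an independent mean-one exponential $H$,
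$$\big(\min\{I_z+J_z,H\},\ (I_z+J_z-H)^+\big)\overset d=(I_z,J_z).\tag{5}$$

Define $F=F^{z',z}$ on $t,x\ge0$ as follows. Set $F(0,0)=0$. Let the differences $F(t,0)-F(t-1,0)$ be copies of $I_{z'}$, and the differences $F(0,x-1)-F(0,x)$ copies of $J_z$, all independent. For $t,x\ge1$, set
$$F(t,x)=\min\{F(t,x-1),\ F(t-1,x)+H_x(t)\}.\tag{6}$$
Across a unit square, (6) transforms the two increments by the map in (5). Suppose $z'=z$. Induction over squares shows that the increments along any staircase on which $t$ decreases and $x$ increases are independent, with the laws of $I_z$ and $J_z$. In particular, $\mathbb EF^{z,z}(n,m)=\phi(z)$, where $\phi(z)=ng(z)-m\lambda(z)$.

*Step 2: an exponential moment.* Write $F(n,m)$ as the sum of the $n$ increments on $x=0$ minus the $m$ increments on $t=n$. Weighting by $e^{(z'-z)F(n,0)}$ changes the law of the former from $I_{z'}$ to $I_z$. The latter then become independent copies of $J_z$. Hence
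$$\mathbb Ee^{(z'-z)F^{z',z}(n,m)}=\Big(\frac{1+z'}{1+z}\Big)^n\Big(\frac{z(1+z')}{z'(1+z)}\Big)^m=\exp\int_z^{z'}\phi.$$
By (6), $F^{z,z}(n,m)$ is a minimum over lattice paths, each of which uses only one of the two axes. Let $0<s<z$. In the natural coupling, paths using the time axis cost at least $F^{z,z+s}(n,m)$, and the others cost at least $F^{z-s,z}(n,m)$. Therefore
$$\mathbb Ee^{-sF^{z,z}(n,m)}\le e^{-\int_z^{z+s}\phi}+e^{-\int_{z-s}^z\phi}.\tag{7}$$

Choose $z$ with $\lambda(z)=\lambda+u\kappa/r$. On $[\theta/2,2\theta]$ we have $|\lambda'|\asymp\theta^{-2}$ and $n\psi(v)\le C\kappa^3(v-\theta)^2$. It follows that $|z-\theta|\le C|u|/\kappa$ and $n\psi(z)\le Cu^2\kappa$. By (3), $|\phi(v)-n\ell|\le C\kappa$ whenever $|v-z|\le1/\kappa$. Taking $s=1/\kappa$ in (7) gives
$$\mathbb E\exp\big(-[F^{z,z}(n,m)-\phi(z)]/\kappa\big)\le C.\tag{8}$$

*Step 3: extension and reflection.* By Step 1, the stationary constructions started at columns $0,-1,-2,\dots$ have consistent laws of increments and latencies. They therefore define $F$ on all $x\in\mathbb Z$, with $F(0,0)=0$ and with $F(0,\cdot)$ independent of the latencies.

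Each $F(t,\cdot)$ has nonzero increments arbitrarily far to the left. Thus (6) gives $F(t,y)=\min_{x\le y}\{F(t-1,x)+H_x(t)\}$. So $F(t,\cdot)$ is determined by $F(0,\cdot)$ and slots $1,\dots,t$, and $F(t,y)-F(s,x)\le D(s,x;t,y)$.

Now build $F$ from the reflected latencies $H_{m-x}(n+1-t)$, and set
$$B(t,x)=\kappa^{-1}(F-\mathbb EF)(n-t,m-x).$$
Then (b) holds with $\zeta=\theta(J_z-\lambda(z))$, and (c) is (8). Moreover,
$$\kappa[B(s,x)-B(t,y)]\le D(s,x;t,y)+\lambda(z)(y-x)-g(z)(t-s).$$
Substituting $g(z)=g+b(\lambda(z)-\lambda)-\psi(z)$ gives (a). $\blacksquare$

For $A\ge1$ and $|u|\le2$, define
$$Y_{A,u}(t)=\inf_{x\le y}\Big\{G(0,x;t,y)+A\frac{|x|}r+u\,\frac{y-x-bt}r\Big\},\qquad Y_{A,u}=Y_{A,u}(n).$$
This is the best cost of a block with a free endpoint, when starting away from the origin is penalized.

**Lemma 3.** *For $|u|\le2$ and $v\ge0$, $\ \mathbb P(\min_{t\le n}Y_{1,u}(t)<-v)\le Ce^{-cv}$.*

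*Proof.* For $1\le A\le\sqrt r$, let
$$Z_A=\sup_x\{B(0,0)-B(0,x)-A|x|/r\}\ge0.$$
By Lemma 2(b), $\mathbb Ee^{\pm s\zeta/\sqrt r}\le e^{sA/r}$ for $s=cA$ with $c$ small. The maximal inequality for nonnegative supermartingales, applied on each side of the origin, gives
$$\mathbb P(Z_A>v)\le2e^{-cAv}.\tag{9}$$
By Lemma 2(a), every expression in the infimum defining $Y_{1,u}(t)$ is at least $B(0,0)-Z_1-B(t,y)-C$. Condition on the $\sigma$-field $\mathcal F_t$ of slots $1,\dots,t$. The term $B(t,y)$ vanishes by Lemma 2(b), so
$$Y_{1,u}(t)\ge\mathbb E[B(0,0)-Z_1\mid\mathcal F_t]-C.\tag{10}$$
Lemma 2(c), (9) and the Cauchy–Schwarz inequality give $\mathbb Ee^{-c(B(0,0)-Z_1)}\le C$. Doob's maximal inequality completes the proof. $\blacksquare$

## V. PREDICTIVE SERVICE PLACEMENT IN A CORRIDOR

### A. Frame-Based Algorithm

**C-PSP** keeps the frames and shortest paths of **PSP**. It replaces the queue-dependent price by a hard corridor around the spending line $bt$.

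> **Algorithm 1: C-PSP** with frame length $T$ and half-width $w\ge1$.
>
> For $s=0,T,2T,\dots$:
> 1. Read the latencies of slots $s+1,\dots,s+T$.
> 2. Minimize $\sum_tH_{x_t\bmod N}(t)$ over integers $\lfloor bs\rfloor\le x_{s+1}\le\dots\le x_{s+T}\le\lfloor b(s+T)\rfloor$ with $|x_t-bt|\le w$.
> 3. Serve slot $t$ at node $x_t\bmod N$.

The path $x_t=\lfloor bt\rfloor$ is always feasible. Dynamic programming with prefix minima solves Step 2 in $O(w)$ operations per slot. The window used is $T-1$.

### B. Performance Analysis of C-PSP

**Lemma 4.** *If $|y-bn|\le1$, an optimal path for $D(0,0;n,y)$ satisfies $\big\|\max_t|x_t-bt|\big\|_4\le Cr$.*

*Proof.* For each $t$ we have $G(0,0;n,y)=G(0,0;t,x_t)+G(t,x_t;n,y)$. The first term is at least $|x_t-bt|/r+\min_{u=\pm1}Y_{1,u}(t)$. The second is at least the variable $Y_{1,0}(n-t)$ of the reflected latencies $H_{y-x}(n+1-t)$. Now apply Lemmas 1 and 3. $\blacksquare$

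Let $n_0=\lceil r_*^{3/2}/b\rceil$ and $w_0=r_*^{3/2}+2$.

**Theorem 2.** *Let $w\ge w_0$ and $N\ge2w+1$. Let $T=2^jn_0$, with $j$ maximal subject to $(bT)^{2/3}\le w$. Then **C-PSP** satisfies (1), has $Q(t)\le2w$ for all $t$, and achieves*
$$L_{av}\le\ell+C\sqrt b/w.$$

*Proof.* We have $\sum_{s<\tau\le t}(E(\tau)-b)\le x_t-x_s-b(t-s)\le2w$. This gives the queue bound and (1).

In each slot the corridor contains at most $N$ integers, so its latencies are independent. We may therefore bound the cost of a frame on the unbounded chain. We construct a feasible path by repeated subdivision, a device used for constrained paths in [20].

For a subframe $(s,s+n]$, take an optimal path from $(s,\lfloor bs\rfloor)$ to $(s+n,\lfloor b(s+n)\rfloor)$. Keep it if it stays in the corridor. Otherwise split the subframe in half and repeat. Start from the whole frame. Subframes of length $n_0$ are never split, because $bn_0+1\le w$. The paths that are kept join into a feasible path.

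Let $r_i$ and $\kappa_i$ be the scales of the length $2^in_0$. By Lemma 1, the positive part of a subframe's optimal cost minus $2^in_0\ell$ has $L^2$ norm at most $C\kappa_i$. For $i<j$, the subframe is used only if its parent was split. By Lemma 4, this has probability at most $C(r_{i+1}/w)^4$. By Cauchy–Schwarz, the expected cost of the frame exceeds $\ell T$ by at most
$$C\kappa_j+C\sum_{i<j}2^{j-i}\kappa_i\Big(\frac{r_{i+1}}{r_j}\Big)^2\le C\kappa_j\sum_{i\le j}2^{-2(j-i)/3}\le C\kappa_j.$$
Divide by $T$ and use (4) with $r_j\ge w/2$. $\blacksquare$

The upper bound in Theorem 1 follows. If $V\ge4w_0$, take $w=V/4$. Then $2w+1\le N$, $2w\le q$, and $bT\le(1+bW)/8\le bW$. If $V<4w_0$, never migrate, which loses $1-\ell\le2\sqrt b$.

## VI. LIMITS OF PREDICTION AND OF HISTORICAL QUEUE INFORMATION

### A. The Cost of an Uninformed Start

We first show that a block which starts near a prescribed node loses a fixed fraction of $\kappa$, even with full information inside the block.

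**Lemma 5.** *There are absolute constants $A\ge1$ and $c_0,s_0>0$ such that $\mathbb Ee^{-s_0Y_{A,0}}\le e^{-s_0c_0}$. In particular, $\mathbb EY_{A,0}\ge c_0$.*

*Proof.* Write $Y=Y_{A,0}$. Comparison with the path that stays at $0$ restricts the infimum to pairs with $\lambda(y-x)+A\kappa|x|/r\le\sum_{t\le n}H_0(t)$. So there is an $\mathcal F_n$-measurable minimizer $(x^*,y^*)$, and $y^*$ is integrable. Take $B$ from Lemma 2 with $u=0$, and put
$$R=Y+B(n,y^*)-B(0,0)+Z_A.$$
Lemma 2(a) gives $B(0,0)-Z_A\le B(0,x^*)+A|x^*|/r\le Y+B(n,y^*)$. Hence $R\ge0$. Since $B(n,\cdot)$ is independent of $y^*$, (9) gives
$$\mathbb ER=\mathbb EY+\mathbb EZ_A\le\mathbb EY+C/A.\tag{11}$$

Choose $y\in\{m,\,m+\lceil2r\rceil\}$, as a function of $y^*$, with $|y-y^*|\ge r$. Lemma 2(a) also gives
$$R\ge Y-G(0,0;n,y)+[B(n,y^*)-B(n,y)].$$
Apply Lemma 1 to both candidates for $y$, and Lemma 3 to $Y\ge Y_{1,0}$. With probability at least $1/2$ we have $Y-G(0,0;n,y)\ge-C_1$, where $C_1$ does not depend on $A$.

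Given $\mathcal F_n$, the bracket is, up to sign, a sum of at least $r$ independent copies of $\zeta/\sqrt r$. By the Berry–Esseen theorem, for large $r_*$ it exceeds $C_1+1$ with probability at least some absolute $p_0>0$. Since $R\ge0$ always, $\mathbb ER\ge p_0/2$. Fix $A$ so large that (11) gives $\mathbb EY\ge p_0/4$, and take $r_*\ge A^2$.

Finally, $Y^+\le G(0,0;n,m)^+$ is bounded in $L^4$, and $Y^-$ has an exponential tail. Thus $\mathbb Ee^{-sY}\le1-sp_0/4+Cs^2$ for small $s$, which proves the lemma. $\blacksquare$

From now on $A$ denotes this constant.

### B. From the Chain to the Ring

We view the ring's latencies as an $N$-periodic field on $\mathbb Z$. The next lemma is a version of the comparison between a graph and its cover [21]. It also shows that the ring behaves like a chain with a moving corridor determined by the past.

**Lemma 6.** *Fix $a,p>0$. Give a path $x_0\le\dots\le x_t$ the cost $a|x_0|+\sum_{s=1}^tH_{x_s}(s)+p(x_t-x_0)$. The periodic field $H$ can be coupled with an independent-entry field $H'$ on $\mathbb Z$, and with intervals $\mathcal S_t$ of $N$ integers, so that:*

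- *$\mathcal S_t$ is determined by the slots of $H'$ before $t$;*
- *for each path in $H$, some path of the same length with $x'_s\in\mathcal S_s$ for all $s$ has no greater cost in $H'$.*

*Proof.* For $y\in\mathcal S_t$, let $f_t(y)$ be the least cost in $H$ of a path with $x_t\equiv y\pmod N$. We maintain that $f_t(y)$ is attained in $H'$ by a path through $\mathcal S_0,\dots,\mathcal S_t$ ending at $y$. This holds for $t=0$ if $\mathcal S_0$ consists of $N$ integers nearest to zero.

For $y\in\mathcal S_t$, let $\chi(y)=\min\{f_t(x)-px:x\in\mathcal S_t,\ x\le y\}$, and let $\chi_*=\min\chi$. The least cost of reaching the residue class of $y$ before serving slot $t+1$ is
$$py+\min\{\chi(y),\ \chi_*+pN\}.$$
The first option is realized on $\mathbb Z$ by a move to $y$, and the second by a move to $y+N$.

Replace $y$ by $y+N$ whenever the second option is strictly better. Since $\chi$ is nonincreasing, the replaced points form an initial segment of $\mathcal S_t$. The result is therefore an interval, which we call $\mathcal S_{t+1}$. Let $H(t+1)$ be the periodic extension of $H'(t+1)$ from $\mathcal S_{t+1}$. This interval depends only on earlier slots, so $H$ has the required law, and the induction continues. $\blacksquare$

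Up to scaling and an additive constant, $Y_{A',u}$ is the least such cost for $a=A'\kappa/r$ and $p=\lambda+u\kappa/r>0$. It is therefore stochastically larger in the periodic field. *Hence Lemma 5, and Lemma 3 for $t=n$, hold on every ring.*

### C. Performance Analysis of Arbitrary Policies

Fix a policy that satisfies (1). Let $\epsilon=L_{av}-\ell$ and
$$\Gamma(t)=\sum_{s\le t}L(s)+\lambda X(t)-gt.$$
By (1) and (3), $\limsup\mathbb E\Gamma(t)/t\le\epsilon$.

For an integer $\hat x$, let $Y_{A',u}[t,\hat x]$ be computed from the shifted latencies $H_{\hat x+x}(t+s)$. The policy's own path is a candidate in this infimum. So, on every sample path,
$$\frac{\Gamma(t+n)-\Gamma(t)}\kappa+A'\frac{|X(t)-\hat x|}r+u\,\frac{X(t+n)-X(t)-bn}r\ \ge\ Y_{A',u}[t,\hat x].\tag{12}$$

**Lemma 7.** *Let $\hat X(t)$ be integer random variables such that $\hat X(t)\bmod N$ is independent of the slots after $t$. If the time average of $\mathbb E|X(t)-\hat X(t)|$ has upper limit at most $\rho$, then*
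$$\epsilon\ge c\sqrt b/(1+\rho).$$

*Proof.* Use (12) with $A'=A$, $u=0$ and $\hat x=\hat X(t)$. By independence and Lemma 5, the right side has mean at least $c_0$. Averaging over $t$, the $\Gamma$ terms telescope, and we get $n\epsilon/\kappa\ge c_0-A\rho/r$. Choose $r\asymp1+\rho$ with $r\ge\max\{r_*,2A\rho/c_0\}$, and apply (4). $\blacksquare$

**Theorem 3.** *Every policy with window $W$ that satisfies (1) and $Q_{av}\le q$ has*
$$L_{av}-\ell\ \ge\ c\sqrt b\,\max\Big\{\frac1N,\ \frac1{(1+bW)^{2/3}},\ \frac1{1+q}\Big\}.$$

*Proof.* *Network size.* Choose $r\asymp N$ with $r\ge\max\{r_*,2AN/c_0\}$. Apply Lemma 6, with $a=1$ and $p=\lambda$, to the first $Kn$ slots of the policy's path. Then apply (12) to the resulting path in $H'$, with $A'=A$, $u=0$, $t=kn$ and $\hat x=\min\mathcal S_{kn}$. This $\hat x$ is independent of later slots and lies within $N$ of the path. Summing over $0\le k<K$ gives
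$$\mathbb E\Gamma(Kn)\ge K\kappa(c_0-AN/r)\ge K\kappa c_0/2.\tag{13}$$
Hence $\epsilon\ge c\sqrt b/N$.

*Window.* Let $W<\infty$. Choose $n\ge W$ with $r_*\le r\le C(1+bW)^{2/3}$. For $t\ge n$, put $\hat X(t)=X(t-n)+m$, which is independent of the slots after $t$. Let $e_t=\mathbb E|X(t)-\hat X(t)|$.

Use (12) with $A'=1$ and $\hat x=\hat X(t)$, taking whichever of $u=\pm2$ makes the third term nonpositive. By Lemma 3, the minimum of the two right sides has mean at least $-C$. Therefore
$$\frac{\mathbb E[\Gamma(t+n)-\Gamma(t)]}\kappa+\frac{e_t}r-\frac{2(e_{t+n}-1)}r\ge-C.$$
Averaging over $t$ shows that the time average of $e_t$ has upper limit at most $r(C+n\epsilon/\kappa)$. If $\epsilon\le\kappa/n$, Lemma 7 applies with $\rho=Cr$ and gives $\epsilon\ge c\sqrt b/r$. If $\epsilon>\kappa/n$, then (4) gives the same bound.

*Backlog.* Let $q<\infty$. By (2), the unused budget $U(t)=Q(t)-X(t)+bt$ is nonnegative and nondecreasing. Also
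$$\sum_{s\le t}L(s)-\ell t=\Gamma(t)+\lambda U(t)-\lambda Q(t).\tag{14}$$
The quantity $bt-U(t)$ locates the service with error $Q(t)$. A clairvoyant policy can make it depend on the future, so we take a union bound over its possible courses.

Let $\delta=\lceil r^{3/4}\rceil$ and $\eta=\lambda\delta/\kappa\ge r^{1/4}/4$. Fix an offset $0\le t_0<n$ and put $t_k=t_0+kn$. Define
$$\Phi=\inf_{0\le j_0\le\dots\le j_K}\Big\{\eta j_K+\sum_{k<K}Y_{A,0}\big[t_k,\lfloor bt_k\rfloor-\delta j_k\big]\Big\},$$
where the $j_k$ are integers. For a fixed sequence the summands are independent. So Lemma 5 gives, for $r$ above an absolute constant,
$$\mathbb Ee^{-s_0\Phi}\le e^{-s_0c_0K}(1-e^{-s_0\eta})^{-(K+1)}\le e^{-s_0c_0K/2}.$$
By Jensen's inequality, $\mathbb E\Phi\ge c_0K/2$.

Now take $j_k=\lfloor U(t_k)/\delta\rfloor$. Then $\lfloor bt_k\rfloor-\delta j_k$ is within $Q(t_k)+\delta$ of $X(t_k)$, and $\lambda U(t_K)/\kappa\ge\eta j_K$. By (12) and (14),
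$$\frac1\kappa\,\mathbb E\Big[\sum_{s\le t_K}L(s)-\ell t_K\Big]\ge\frac{c_0K}2-\frac Ar\sum_{k<K}\big(\mathbb EQ(t_k)+\delta\big)+\frac{\mathbb E\Gamma(t_0)-\lambda\mathbb EQ(t_K)}\kappa.$$
The queue falls by at most one per slot and $Q_{av}<\infty$, so $\mathbb EQ(t)=o(t)$. Average over the $n$ offsets, divide by $K$, and let $K\to\infty$. This gives
$$n\epsilon/\kappa\ge c_0/2-A(q+\delta)/r.$$
Choose $r\asymp1+q$ large enough that the right side is at least $c_0/4$, and apply (4). $\blacksquare$

This completes the proof of Theorem 1. The backlog bound allows $W=\infty$ and any use of the past. In particular, it covers **PSP-WU** and every other weight-update rule.

## VII. EXTENSIONS

### A. General Latency Distributions

We use strong approximation, as Bodineau and Martin [23] did for offline paths.

**Theorem 4.** *On the one-way ring, let the $H_i(t)$ be i.i.d. with a law $\nu$ of mean $\mu$, variance $\sigma^2>0$ and finite moment generating function near zero. There is a constant $C_\nu$ such that, for $b\le1/2$ and all $N,W,q$,*
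$$\frac{c\sigma\sqrt b}V-C_\nu b\log\frac1b\ \le\ L^*(N,W,q)-(\mu-2\sigma\sqrt b)\ \le\ \frac{C\sigma\sqrt b}V+C_\nu b\log\frac1b.$$

The two sides have the same order when $V$ is at most a small $\nu$-dependent multiple of $b^{-1/2}/\log(1/b)$.

*Proof.* By an affine change, assume $\mu=\sigma=1$. In the coupling estimates below, constants may depend on $\nu$. Let $n=\lceil1/b\rceil$ and divide time into batches of $n$ slots. A *cell* is a pair consisting of a node and a batch.

The Komlós–Major–Tusnády theorem [22] couples $n$ samples of such a law with Gaussians of the same mean and variance. The largest difference $\xi$ between their partial sums satisfies $\mathbb P(\xi>C\log n+v)\le Ce^{-cv}$. Composing two such couplings gives the same bound between $\nu$ and the exponential law. Use this coupling independently in every cell. After enlarging $C$, we have $\xi\le C\log n+\omega$, where $\omega$ is a nonnegative integer and
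$$\mathbb P(\omega\ge v)\le p_v:=n^{-2}e^{-cv}\qquad(v\ge1).$$

A controller facing either law can sample the coupled latencies of a cell once it has seen that cell. It can thus run a policy designed for the other law, using $n$ more slots of window. The migrations and the backlog keep their joint law.

Over $K$ batches, the path consists of at most $\Lambda=K+X(Kn)$ stays within cells, and at most $n$ of these lie in any one cell. Each stay changes the latency by at most $2\xi$. The total change is therefore at most
$$2C\Lambda\log n+2n\sum_{v\ge1}M_v,\tag{15}$$
where $M_v$ counts the visited cells with $\omega\ge v$.

Any $j$ distinct visited cells are described by two nondecreasing sequences, their batches and their values of $X$. For a given value of $\Lambda$, and $j\le\Lambda$, there are at most $(2e\Lambda/j)^{2j}$ descriptions. Each has $\omega\ge v$ in all its cells with probability at most $p_v^j$. For $j=\lceil11\Lambda\sqrt{p_v}\rceil$, the union bound is at most $4^{-j}$, which is summable over $\Lambda$. So, almost surely, $M_v\le11\Lambda\sqrt{p_v}$ for all large $K$.

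Since $M_v\le NK$, (1) gives $\limsup_K\mathbb EM_v/K\le33\sqrt{p_v}$. The bound $\mathbb EM_v/K\le Np_v$ allows us to sum over $v$. Hence the mean of (15) is asymptotically at most $C\log n$ per batch, or $Cb\log(1/b)$ per slot.

Now apply Theorem 1 and $\ell=1-2\sqrt b+O(b)$. Replacing $W$ by $W+n$ changes $V$ by a bounded factor, and so does replacing it by $W-n$ when $W\ge2n$. When $W<2n$, $V$ is bounded, and never migrating gives the upper bound. $\blacksquare$

### B. A Moving User

Return to exponential latencies. Suppose the user is at node $\lfloor bt\rfloor\bmod N$ in slot $t$. Add a communication delay $\alpha d(t)$, where $\alpha>0$ and $d(t)$ is the length of the shorter arc between the user and the service.

**Theorem 5.** *In this model, for $q\ge1$, Theorem 1 holds with $V$ replaced by $V'=\min\{V,\,1+R\}$, where $R=b^{1/4}\alpha^{-1/2}$.*

*Proof.* If $V'\ge4w_0$, use **C-PSP** with $w=V'/4$. The added delay is at most $\alpha(w+1)\le4\sqrt b/V'$. Otherwise follow the user, which keeps $Q(t)\le1$ and loses at most $2\sqrt b$.

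For the lower bound, Theorem 3 still applies to the computing latency. Let $\rho$ be the upper limit of the time average of $\mathbb Ed(t)$. If $\rho\le R$, apply Lemma 7, taking for $\hat X(t)$ the integer nearest to $X(t)$ that is congruent to $\lfloor bt\rfloor$. If $\rho>R$, the communication delay contributes at least $\alpha R=\sqrt b/R$. In that case (1) and (13) show that the average computing latency has lower limit at least $\ell$. $\blacksquare$

### C. Two-Way Links

The window exponent also occurs with symmetric migration costs. Let time be continuous and let the nodes be $\mathbb Z$. A hop in either direction costs one, and the budget is $1/2$ per unit time. Each node suffers overloads at the times of an independent rate-one Poisson process. An overload at the hosting node, called a *hit*, adds one unit of latency. Windows and $L_{av}$ are defined as before.

**Theorem 6.** *In this model, with no backlog constraint, the least $L_{av}$ achievable with a finite window $W$ is $\asymp(1+W)^{-2/3}$.*

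*Proof.* Let $h(0,\cdot)$ have steps $\pm1$, with $h(0,0)=0$. At each overload at $x$, reset $h(x)$ to $1+\min\{h(x-1),h(x+1)\}$. This raises a local minimum by two and otherwise changes nothing. So $h$ is the height function of the totally asymmetric simple exclusion process.

Let $\tau(i,j)$ be the last-passage time with mean-one exponential weights, and let $\tau^\varrho$ be its stationary version at density $\varrho$. We use the following published facts.

1. If $h(0,x)=|x|$, then $\mathbb P(h(n,y)\ge y+2k)=\mathbb P(\tau(k+y,k)\le n)$ for $y\ge0$ and $k\ge1$ [24].
2. If the steps are i.i.d. with mean $v$, they remain so, and $\mathbb Eh(t,x)=vx+(1-v^2)t/2$. Given an initial local maximum at $0$, the time of the $k$th rise there has the law of $\tau^\varrho(k,k)$, with $\varrho=(1-v)/2$ [25].
3. $\|\tau(i,k)-(\sqrt i+\sqrt k)^2\|_2\le Ck^{1/3}$ for $k\le i\le2k$, and $\|\tau^\varrho(k,k)-4k\|_2\le Ck^{1/3}$ for $|\varrho-\frac12|\le\min\{k^{-1/3},\frac14\}$ [26].

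The dynamics preserve order, so imposing the local maximum changes $h$ by at most two. Also $(\sqrt{k+y}+\sqrt k)^2\ge2(2k+y)-y^2/(4k)$. For large $n$, summing Chebyshev's inequality over $k$ therefore gives
$$\mathbb E\big(h(n,y)-n/2\big)^+\le Cn^{1/3}\quad\text{in case 1, for }0\le y\le3n^{2/3},\tag{16}$$
$$\mathbb E\big(n/2-h(n,0)\big)^+\le Cn^{1/3}\quad\text{in case 2, for }|v|\le2n^{-1/3}.\tag{17}$$

*Upper bound.* In case 1, trace backward from $(n,0)$, avoiding each overload by a step to a neighbor of least height. Each step lowers $h$ by one. At time zero, join the path to the origin. This gives a hit-free loop with $h(n,0)$ hops.

Use frames of length $n=W$. In each frame, stay at node $0$ with probability $C'n^{-2/3}$, and otherwise follow the loop. By (16), the budget holds for a large constant $C'$, and $L_{av}=C'n^{-2/3}$. For bounded $W$, never move.

*Lower bound.* Put $r=n^{2/3}$ and $\kappa=n^{1/3}$. Give a trajectory from time $s$ to time $t$ the cost
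$$2\cdot\text{hits}+\text{hops}-(t-s)/2.$$
Let $\kappa G(s,x;t,y)$ be the least such cost, now for all $x,y$. Let $\Gamma(t)$ be the policy's cost on $[0,t]$, so that $\limsup\mathbb E\Gamma(t)/t\le2L_{av}$. Define $Y_{A,u}$ as before, over all $x,y$ and with the drift $bt$ replaced by zero.

Along any trajectory, $h$ rises by at most one per hop and two per hit. Take case 2 with $v=-un^{-1/3}$ for the reflected overloads, and set $B(t,x)=\kappa^{-1}(h-\mathbb Eh)(n-t,-x)$. This field satisfies Lemma 2(a) with zero drift, and Lemma 2(b). By (17), $\mathbb EB(0,0)^-\le C$.

Hence (9) and (10) hold and give $\mathbb EY_{1,u}^-\le C$. By (16) and backward tracing, $\mathbb EG(0,0;n,y)^+\le C$ for $y=0$ and $y=\lceil2r\rceil$. These two first-moment bounds suffice for the proof of $\mathbb EY\ge p_0/4$ in Lemma 5, taking $m=0$. The minimizer is again integrable, by comparison with staying at $0$.

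Lemma 7 and the window part of Theorem 3 use only (12), $\mathbb EY_{A,0}\ge c$ and $\mathbb EY_{1,\pm2}^-\le C$. We apply their proofs at integer times, with $\hat X(t)=X(t-n)$, $\epsilon=2L_{av}$ and $\kappa/n=1/r$. They give $L_{av}\ge c(1+W)^{-2/3}$. $\blacksquare$

## VIII. CONCLUSION

We determined, up to constants, the value of exact prediction for budgeted service placement on a one-way ring with independent exponential latencies. For large $V$, an excess latency of order $\sqrt b/V$ requires a window of order $V^{3/2}/b$, a backlog of order $V$, and order $V$ nodes. These resources also suffice, through shortest paths in a corridor. Planar networks, noisy predictions, and general latency laws at a fixed budget remain open.
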